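# Sampling Rate Limits for Iterative Sequential Action Control of Unstable Linear Systems with a Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Sequential Action Control (iSAC) edits a stored control plan by one constant action per sample and relies on fast sampling to meet a contractive constraint on the cost. This paper bounds the rate needed when $k$ actions per sample are chosen in the best possible way. The plants are linear and controllable, with one bounded input and $n\ge2$ eigenvalues $\mu_1>\dots>\mu_n>0$. The cost is positive definite quadratic, the nominal control is zero, and the horizon $T$ is large. If $k\le n/2$, the contractive constraint forces a rate at least exponential in $T$. If $k>n/2$, it can be met at every sampling time up to $T$. When the predicted cost may exceed its initial nominal value by a fixed factor, one action still needs a rate of exact order $e^{(\mu_1-\mu_n)T}$. For every $n$, however, two actions then need at most $T^{O(\log T)}$ and three at most $T^{O(1)}$. A polynomial rate is necessary if $k\le n/4$. The bounds hold on every compact neighborhood of the origin interior to the null controllable region.

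## I. Introduction

Model-predictive control (MPC) does not have to solve its open-loop problem to optimality. A sufficient decrease of the cost between samples can already give stability [1], and contractive schemes impose a decrease as a constraint [2]. This raises the question of how little a controller may change its plan at each sample.

Sequential Action Control [3] computes a single constant action per sample. Its iterative version, introduced by Tzorakoleftherakis and Murphey [4], writes that action over the stored plan and requires the cost to contract. The feasibility and stability results of [4] all ask for a sufficiently small sampling time, and none says how small. One might hope that a better rule for choosing the action would allow a moderate rate.

We show that no rule does so for linear plants with one bounded input and at least two eigenvalues, all positive and distinct, when the nominal control is zero. We also bound what further actions can achieve. The table lists the necessary sampling rate for quadratic costs and long horizons. The relaxed constraint lets the cost exceed its initial nominal value by a fixed factor.

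| Actions per sample | Contractive constraint | Relaxed constraint |
|---|---|---|
| $k=1$ | at least $ce^{(\mu_1-\mu_n)T}$ | exact order $e^{(\mu_1-\mu_n)T}$ |
| $k=2\le n/2$ | at least $e^{cT}$ | between $c\log T$ and $T^{C\log T}$ |
| $3\le k\le n/4$ | at least $e^{cT}$ | between $T^c$ and $T^C$ |
| $3\le k\le n/2$ | at least $e^{cT}$ | between $c\log T$ and $T^C$ |
| $k>n/2$ | no restriction | no restriction |

Most related results give sufficient conditions. Liao-McPherson et al. [5] derive iteration counts that stabilize gradient-based linear MPC, and Di Gregorio et al. [6] prove stability of suboptimal MPC under fast sampling. Bahari Kordabad et al. [7] characterize when cost descent is recursively feasible, allowing the whole plan beyond a committed prefix to be replaced. Pan et al. [8] show that random open-loop sampling needs exponentially many rollouts on unstable plants. Our lower bounds allow unlimited computation and restrict only the number of actions. We know of no earlier bounds of this kind.

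Section II recalls iSAC, and Section III extends it to $k$ actions. Section IV states the theorems. Section V gives an example and the limitations, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries – Iterative Sequential Action Control

Consider

$$\dot x=Dx+\mathbf 1u,\qquad |u|\le1,\qquad x(0)=\xi, \tag{1}$$

where $D=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $\mathbf 1=(1,\dots,1)^\top$.

**Assumption 1.** We have $n\ge2$ and $\mu_1>\dots>\mu_n>0$. Every controllable single-input linear plant with this spectrum has the form (1) in suitable coordinates.

**Assumption 2.** The running and terminal costs are $l(x)=x^\top Qx$ and $m(x)=x^\top Px$ with $Q,P\succ0$. The nominal control is zero.

**Assumption 3.** The set $X$ of initial states is a compact neighborhood of the origin. It lies in the interior of the set of states that can be steered to the origin.

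**Definition 1.** A *plan* is a right-continuous step function $u:\mathbb R\to[-1,1]$ with finitely many jumps and bounded support in $[0,\infty)$. An *action* replaces the values of a plan on one interval by a constant in $[-1,1]$.

Let $0<t_s\le T$, $t_i=it_s$ and $u_{-1}=0$. At time $t_i$, iSAC turns the plan $u_{i-1}$ into $u_i$ by one action inside $[t_i,t_i+T]$. We keep past inputs in the plan, so $u_i$ agrees with the closed-loop input on $[0,t_{i+1})$. With $x_i^*$ the solution of (1) under $u_i$, the predicted cost is

$$J_i=\int_{t_i}^{t_i+T}l(x_i^*)\,dt+m\big(x_i^*(t_i+T)\big).$$

Let $G_T(\xi)$ be the cost of the free motion from $\xi$ over $[0,T]$. The first action must improve on the nominal control, and later ones must meet the contractive constraint of [4]:

$$J_0\le G_T(\xi),\qquad J_i-J_{i-1}\le-\int_{t_{i-1}}^{t_i}l(x_{i-1}^*)\,dt\quad(i\ge1). \tag{2}$$

## III. From One Action to $k$ Actions

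### A. Runs and cost constraints

**Definition 2.** A *$k$-action run* is a sequence of plans in which $u_i$ results from $u_{i-1}$ by at most $k$ successive actions inside $[t_i,t_i+T]$. It is *convergent* if the closed-loop state tends to zero.

No selection rule is prescribed. To separate the effect of the actions from that of exact monotonicity, fix $K>1$ and $\beta\ge0$ and consider the *relaxed constraint*

$$J_i\le Ke^{\beta t_i}G_T(\xi)\qquad(i\ge0). \tag{3}$$

**Remark 1.** Constraint (2) implies (3). Moreover, choose $\beta_0>0$ with $Q+DP+PD\preceq\beta_0P$. Then $l+\dot m\le\beta_0m$ along free motions, so extending a horizon by $s$ with zero input multiplies the cost by at most $e^{\beta_0s}$. Hence (3) with $\beta=\beta_0$ also covers every scheme whose actions merely do no worse than the unedited plan.

Let $\nu_k^{\rm con}(T)$ be the infimum of the rates $1/t_s$ at which every $\xi\in X$ has a convergent $k$-action run satisfying (2), with $\inf\emptyset=\infty$. Define $\nu_k^{\rm rel}(T)\le\nu_k^{\rm con}(T)$ in the same way from (3).

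Throughout, $|\cdot|$ is the maximum norm. Positive constants $c,C$ may change between occurrences. They may depend on $D,Q,P,X,k,K,\beta$, but not on $T$, $t_s$ or $\xi$.

### B. Reduction to moments

Put $\phi(t)=e^{-Dt}\mathbf 1$ and

$$M(u)=\int\phi(t)u(t)\,dt,\qquad \|u\|_j=\int e^{-\mu_jt}|u(t)|\,dt,\qquad \|u\|=\|u\|_n .$$

We call the components $M_j(u)$ the *moments* of $u$. From a suitable initial state, a controller must build a plan of fixed size in bounded time while $n-1$ moments stay exponentially small.

**Proposition 1.** There is a constant $\tau_0>0$ and, for each large $T$, a state $\zeta\in X$ with the following property. Let $N=\lfloor\tau_0/t_s\rfloor+1$. Every convergent run from $\zeta$ satisfying (3) has $\|u_{N-1}\|\ge c$ and, for $i<N$,

$$|M_j(u_i)|\le Ce^{-(\mu_j-\mu_n)T}\qquad(j<n). \tag{4}$$

In any run from $\zeta$, (4) also holds whenever $J_i\le G_T(\zeta)$.

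*Proof:* Appendix A.

Since $1/t_s\ge(N-1)/\tau_0$, lower bounds on $N$ give lower bounds on the rate. The next proposition supplies upper bounds.

**Proposition 2.** There are constants $\kappa>0$, $0<\sigma\le1/2$, $\tau>2\sigma$ and a compact set $Y\not\ni0$ such that:

(a) Every point of $X$ equals $a\xi$ for some $\xi\in Y$ and $a\in[0,1]$.

(b) Every $\xi\in Y$ equals $-M(v)$ for a plan $v$ on $[2\sigma,\tau)$ made of at most $n$ consecutive pieces with alternating values $\pm1$.

(c) Let $T$ be large and $\delta=\kappa e^{-(\mu_1-\mu_n)T}$. Suppose $N$ steps, each of at most $k$ actions inside $[\sigma,\tau]$, lead from $0$ to $v$ while $\xi+M(u)$ stays within $\delta$ of the segment $[0,\xi]$. Then for every $t_s\le\sigma/N$ there is a convergent $k$-action run from $\xi$ satisfying (3).

*Proof:* Appendix B.

Runs can be scaled by $a\in[0,1]$, and (2) and (3) are homogeneous. It therefore suffices to construct runs from $\xi\in Y$.

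## IV. Sampling Rate Analysis

Each theorem holds under Assumptions 1–3 for all sufficiently large $T$.

### A. Contractive Case

**Theorem 1 (Threshold at $n/2$).**

(a) If $2k\le n$, then $\nu_k^{\rm con}(T)\ge e^{cT}$. Indeed, if $t_s>e^{-cT}$, no $k$-action run from $\zeta$ satisfies (2) at both $i=0$ and $i=1$.

(b) If $2k>n$, then for every $t_s\in(0,T]$ and $\xi\in X$ some $k$-action run satisfies (2) and reaches the origin in finite time.

*Proof:* Appendix C.

The threshold comes from counting sign changes. Nested actions let $k$ of them write $2k-2$ sign changes, and $n-1$ are needed to move the slowest mode alone. The result holds for every fixed terminal weight $P$, including one that defines a local control Lyapunov function.

### B. Relaxed Case

Theorem 1 leaves open whether a brief violation of (2) would remove the difficulty. With one action it does not.

**Theorem 2 (One Action).** $\;ce^{(\mu_1-\mu_n)T}\le\nu_1^{\rm rel}(T)\le Ce^{(\mu_1-\mu_n)T}$.

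*Proof:* Appendix D.

A single constant has no internal cancellation, so it cannot enlarge the plan without disturbing the fastest mode. One might expect $k$ actions to meet the same barrier once $n$ is much larger than $k$. They do not.

**Theorem 3 (Two and Three Actions).** For every $n$, $\;\nu_2^{\rm rel}(T)\le T^{C\log T}$ and $\nu_3^{\rm rel}(T)\le T^C$.

*Proof:* Appendix E.

The construction uses the fact that one action can *erase* an arbitrarily complicated part of the plan. The controller stores pairs of blocks with opposite moments in a part of the plan that has not yet been executed. Erasing one block cancels the effect of another action on all $n$ modes at once, and small pairs are used to build larger ones.

This process consumes jumps of the plan faster than large steps create them, which gives a lower bound.

**Theorem 4 (Limit of the Speedup).** If $2k\le n$, then $\nu_k^{\rm rel}(T)\ge c\log T$. If $4k\le n$, then $\nu_k^{\rm rel}(T)\ge T^c$.

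*Proof:* Appendix F.

**Remark 2.** The lower bounds in Theorems 2 and 4 persist if the plant has additional stable modes. They use only Proposition 1, whose proof then applies with $\zeta$ a fixed small eigenvector for $\mu_n$. This covers controllable upright linearizations of the acrobot and pendubot.

## V. Numerical Example

### A. A plant with two unstable modes

Take $D=\operatorname{diag}(6,2)$, $Q=P=I$ and $\xi=(0,1/4)$, so that $G_T(\xi)\le\frac5{64}e^{4T}$. Under (2), the terminal cost gives $|M_1(u_i)|\le\frac{\sqrt5}{8}e^{-4T-6t_i}$. Summing inequality (9) of Appendix D shows that the closed-loop input $u$ of any one-action run satisfies

$$\|u\|_1\le\frac{\sqrt5\,e^{-4T}}{4(1-e^{-6t_s})}.$$

Convergence requires $\|u\|_2\ge1/4$. In the variable $z=e^{-2t}$ this reads $\int_0^1|u|\,dz\ge1/2$, so $\|u\|_1=\frac12\int_0^1z^2|u|\,dz\ge1/48$. Therefore

$$1-e^{-6t_s}\le12\sqrt5\,e^{-4T}.$$

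For $T=2$, $3$ and $4$ seconds, any one-action rule satisfying (2) needs more than 660 Hz, 36 kHz and 1.9 MHz, respectively.

Two actions work at any $t_s\le T$ for these horizons. Let $a\in(0.79,0.8)$ solve $1-2a^3+(2a-\frac32)^3=0$, and define $s_1<s_2<1.27$ by $e^{-2s_1}=a$ and $e^{-2s_2}=2a-\frac32$. The plan equal to $1$ on $[0,s_1)$ and $-1$ on $[s_1,s_2)$ has moments $-\xi$. It reaches the origin with cost below $0.36$ and needs no further editing.

### B. Discussion and Limitations

The runs in Theorem 3 use exact arithmetic and exponentially short actions. They show that no exponential lower bound holds under (3) for $k\ge2$, and they are not proposed as practical controllers. Our analysis does not cover nonlinear plants, several inputs, unbounded inputs, complex eigenvalues, or a stabilizing feedback used as nominal control.

Three gaps remain. We give no upper bound on $\nu_k^{\rm con}$ for $2k\le n$. We do not know whether $\nu_2^{\rm rel}$ is polynomial for every $n$. For $n/4<k\le n/2$, our lower bound on $\nu_k^{\rm rel}$ is only logarithmic.

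## VI. Conclusion

For the plants considered here, the sampling time of iSAC must be exponentially small in the horizon, however its action is selected. Under the contractive constraint, this changes only when there are more than $n/2$ actions per sample. If the cost may rise by a fixed factor, two actions already remove the exponential dependence, and three give a polynomial rate.

## Appendix

We use two elementary facts. First, under a plan $u$,

$$x(t)=e^{Dt}r-\int_t^\infty e^{D(t-s)}\mathbf 1u(s)\,ds,\qquad r=\xi+M(u). \tag{5}$$

The integral is bounded by $1/\mu_n$, and the square root of a cost is a seminorm of the trajectory. Over a horizon of length at most $2T$, replacing $x(t)$ by $e^{Dt}r$ thus changes the square root of the cost by $O(\sqrt T)$.

Second,

$$G_T(r)=(e^{DT}r)^\top H_T\,(e^{DT}r),\qquad H_T=P+\int_0^Te^{-Ds}Qe^{-Ds}ds. \tag{6}$$

The matrices $H_T\succeq P$ are bounded and nondecreasing in $T$.

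### A. Proof of Proposition 1

Fix $\rho>0$ with $\rho e_n$ interior to $X$, where $e_n$ is the last unit vector. Let $\zeta$ minimize $G_T$ subject to $\zeta_n=\rho$. Then $G_T(\zeta)\le G_T(\rho e_n)\le Ce^{2\mu_nT}$, and (6) gives $|\zeta_j|\le Ce^{-(\mu_j-\mu_n)T}$. In particular $\zeta\in X$ for large $T$.

By (5), $x_i^*(t_i+T)=e^{D(t_i+T)}(\zeta+M(u_i))$. Since $P\succ0$, any bound $J_i\le CG_T(\zeta)$ implies (4).

Choose $\tau_0>0$ with $e^{-\mu_n\tau_0}\le\mu_n\rho/2$. For $i<N$ we have $t_i\le\tau_0$, so (3) supplies such a bound. Convergence forces the closed-loop input $u$ to satisfy $M_n(u)=-\rho$. Times after $\tau_0$ contribute at most $\rho/2$ to this integral, and $u=u_{N-1}$ on $[0,\tau_0]$. Hence $\|u_{N-1}\|\ge\rho/2$. ∎

### B. Proof of Proposition 2

Let $\mathcal R$ be the set of vectors $-M(v)$ with $v$ measurable, $|v|\le1$ and support in $[2\sigma,\tau]$. These compact convex sets increase as $\sigma\downarrow0$ and $\tau\uparrow\infty$, and their union is dense in the null controllable region. By convexity their interiors cover the interior of that region. We may therefore fix $\sigma\le1/2$ and $\tau$ with $X\subset\mathcal R$ and $e^{\beta_0\sigma}<K$. The set $Y=\partial\mathcal R$ satisfies (a).

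At $\xi\in Y$, a supporting hyperplane forces $v=\operatorname{sign}(p^\top\phi)$ almost everywhere on $[2\sigma,\tau]$ for some $p\ne0$. A nonzero combination of $n$ real exponentials has at most $n-1$ zeros, which gives (b). This is Feldbaum's classical switching bound [9]. By (6),

$$G_T(\xi)\ge ce^{2\mu_nT}\qquad(\xi\in Y). \tag{7}$$

For (c), perform one step per sample and then stop editing. The actions are admissible because $t_i\le\sigma$ and $T\ge\tau$. During these steps, (5), (6) and Remark 1 give

$$\sqrt{J_i}\le e^{\beta_0\sigma/2}\Big(\sqrt{G_T(\xi)}+C\kappa e^{\mu_nT}\Big)+C\sqrt T .$$

By (7), this is at most $\sqrt{KG_T(\xi)}$ for small $\kappa$ and large $T$. Afterwards $r=0$ in (5), so $J_i\le C$ and the state vanishes from time $\tau$ on. ∎

### C. Proof of Theorem 1

The following lemma is a quantitative form of the classical sign-change count for Chebyshev systems [10]. Related error bounds appear in [11].

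**Lemma 1.** Fix $1\le q\le n$ and $\bar v>0$. There are $C>0$ and $b\in(0,1/2]$ with the following property. Let $v$ be piecewise continuous with bounded support in $[0,\infty)$, $|v|\le\bar v$ and at most $q-1$ sign changes. If $|M_j(v)|\le\epsilon$ for all $j\le q$, then $\|v\|\le C\epsilon^b$.

*Proof:* We may assume $\epsilon\le1$. Call a quantity *small* if it is $O(\epsilon^b)$ for some fixed $b>0$. For a bounded function $f$ on $[0,\infty)$,

$$\|f\|_1\le\|f\|_j\le\|f\|\le C\|f\|_1^{\mu_n/\mu_1}, \tag{8}$$

with $C$ depending on the bound. The last inequality is trivial unless $0<\|f\|_1<1$. In that case, split the integral at the time $t$ with $e^{-\mu_1t}=\|f\|_1$. So if one of these norms is small, all are.

We use induction on $q$. If $q=1$, then $\|v\|_1=|M_1(v)|$.

Let $q>1$. Multiply the positive or the negative part of $v$ by a factor in $[0,1]$ so that $M_q(v)=0$. This adds no sign changes and alters $v$ by at most $\epsilon$ in $\|\cdot\|_q$. By (8), the first $q-1$ moments remain small, and it suffices to treat the modified function.

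For $t\ge0$ put $F(t)=\int_t^\infty e^{-\mu_qs}v(s)\,ds$ and $w=e^{\mu_qt}F$. Then $|w|\le\bar v/\mu_q$. Since $F$ vanishes at $0$ and for large $t$, Rolle's argument shows that $w$ has at most $q-2$ sign changes. Integration by parts gives $M_j(w)=M_j(v)/(\mu_q-\mu_j)$ for $j<q$. By induction, $\int|F|=\|w\|_q$ is small.

The function $F$ is $\bar v$-Lipschitz, so $\sup|F|^2\le2\bar v\int|F|$ is small. It has at most $q$ monotone pieces, so its total variation $\|v\|_q$ is at most $2q\sup|F|$. ∎

*Part (a).* Let $\epsilon=Ce^{-(\mu_{n-1}-\mu_n)T}$ bound the right side of (4) for all $j<n$. Suppose (4) holds at steps $0,\dots,i$, and let $U$ be the union of the intervals overwritten at step $i$.

The function $u_i1_U$ has at most $2k$ jumps, hence at most $2k-2\le n-2$ sign changes. Since $u_i=u_{i-1}$ off $U$, its first $n-1$ moments are at most $\epsilon+\|u_{i-1}\|$ in absolute value. By Lemma 1, the bounded numbers $a_i=\epsilon+\|u_i\|$ satisfy $a_i\le Ca_{i-1}^b$, with $a_{-1}=\epsilon$. Iterating gives, with $C$ independent of $i$,

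$$\|u_i\|\le C\epsilon^{\,b^{i+1}}. \tag{$*$}$$

Now suppose (2) holds at $i=0,1$ in a run from $\zeta$. Then $(*)$ applies with $i=1$. Also, the cost of $x_1^*$ over $[0,T+t_s]$ is at most $G_T(\zeta)$. With $r=\zeta+M(u_1)$, (5) gives

$$\sqrt{G_{T+t_s}(r)}\le\sqrt{G_T(\zeta)}+C\sqrt T .$$

Let $\omega=\min\{y^\top H_Ty:y_n=1\}\ge c$. By the choice of $\zeta$ and the monotonicity of $H_T$,

$$G_T(\zeta)=\omega\rho^2e^{2\mu_nT},\qquad G_{T+t_s}(r)\ge\omega r_n^2e^{2\mu_n(T+t_s)}.$$

Since $r_n\ge\rho-\|u_1\|$, we obtain

$$(\rho-C\epsilon^{b^2})\,e^{\mu_nt_s}\le\rho+C\sqrt T\,e^{-\mu_nT}.$$

Thus $t_s\le e^{-cT}$ for large $T$.

*Part (b).* Take $\xi\in Y$ and $v$ from Proposition 2. Since $n\le2k-1$, we may append empty pieces so that $v$ has $2k-1$ alternating pieces with endpoints $s_0\le\dots\le s_{2k-1}$. At the first sample, for $j=1,\dots,k$, write the value of piece $j$ on $[s_{j-1},s_{2k-j})$. Pieces $j$ and $2k-j$ have the same sign, so the result is $v$.

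Make no further edits. For large $T$, (7) gives $J_0\le C\le G_T(\xi)$. The state vanishes from time $\tau\le T$ on, so the second condition in (2) holds with equality. ∎

### D. Proof of Theorem 2

Let step $i$ overwrite the interval $I$. Because $u_i$ is constant there,

$$\int_Ie^{-\mu_1t}|u_i|\,dt=\Big|\int_Ie^{-\mu_1t}u_i\,dt\Big|\le\int_Ie^{-\mu_1t}|u_{i-1}|\,dt+|M_1(u_i)-M_1(u_{i-1})|.$$

The plans agree off $I$, so

$$\|u_i\|_1\le\|u_{i-1}\|_1+|M_1(u_i)-M_1(u_{i-1})|. \tag{9}$$

For a run as in Proposition 1, summing (9) gives $\|u_{N-1}\|_1\le CNe^{-(\mu_1-\mu_n)T}$. That proposition and (8) also give $\|u_{N-1}\|_1\ge c$. This proves the lower bound.

For the upper bound, build $v$ in $R=\lceil1/(\mu_n\delta)\rceil$ rounds. In round $a$, raise each piece in turn from $(a-1)/R$ to $a/R$ times its final value, using one action per piece. During this round $\xi+M(u)$ is within $\|v\|/R\le\delta$ of $(1-a/R)\xi$. Proposition 2(c) applies with $N\le nR$. ∎

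### E. Proof of Theorem 3

Let $k\in\{2,3\}$. Lemma 2 builds a pair of blocks with nearly opposite moments while making small errors. Lemma 3 cancels those errors recursively.

A *sweep to $s$* sets a function to zero on $(-\infty,s)$. A *rough step* is a sweep followed by at most $k-1$ actions. An *exact step* consists of at most $k$ actions that together leave $M$ unchanged. The input bound is ignored in Lemma 2. For a polynomial $p$, let $|p|$ be its largest absolute coefficient. The repeated cancellation below is in the spirit of Prouhet's construction [12].

**Lemma 2.** Let $1\le j\le n$, let $t$ range over a bounded set, and let $\eta>0$ be small. For each polynomial $p$ of degree less than $j$ there is a step function $g$, linear in $p$ and supported in $[t-3\eta,t+3\eta]$, such that

$$M(g1_{(-\infty,t)})=p(D)\phi(t)+O(\eta|p|),\qquad M(g)=O(\eta|p|). \tag{10}$$

It can be built from zero by rough and exact steps so that:

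1. there are $O(1)$ steps if $k=3$, and $O(\log(1/\eta))$ if $k=2$;
2. each step changes $M$ by $O(\eta|p|)$;
3. all values are $O(\eta^{1-2^j}|p|)$;
4. all actions and sweep points lie in $[t-O(\eta\log(1/\eta)),\,t+3\eta]$.

*Proof:* Call $g$ a *cell* with center $t$, scale $\eta$ and polynomial $p$. Its left and right parts are its restrictions to the two sides of $t$.

*The case $j=1$.* Here $p$ is a number. Put $w=\eta/(n+1)$ and

$$\psi=1_{[-w,0)}-\tfrac1{n+1}1_{[0,\eta)},\qquad g=(p/w)\,\psi(\cdot-t).$$

Then (10) holds because $\phi$ is smooth. If $k=3$, one rough step writes $g$.

If $k=2$, we grow $g$ from a small seed. Let $S$ denote delay by $w$, and put

$$z=(1-S)\prod_{a=1}^n(1-e^{\mu_aw}S)\,1_{[-w,0)} .$$

Since $M_a(Sf)=e^{-\mu_aw}M_a(f)$, every translate of $z$ has zero moments and zero integral. The function $z$ has $n+2$ pieces of length $w$, equals $1$ on the first, and satisfies $|z|\le3^{n+1}$ for small $w$. Set

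$$\theta=\frac{3^{-n-1}}{n+1},\qquad \tilde\psi=\frac{\psi-\theta z}{1-\theta}.$$

Like $\psi$, the function $\tilde\psi$ equals $1$ on $[-w,0)$, is nonpositive on $[0,\eta)$, and has zero integral.

Suppose the current function is $\alpha\psi(\cdot-t')$ with $|\alpha|\le|p|/w$, and let $t''=t'+(n+2)w$. Write the $n+2$ pieces of $\alpha\tilde\psi(\cdot-t'')$ from left to right, one per rough step. In each step, sweep away the next portion of the old function having the same integral as the new piece. The sign patterns make this possible, and the old function is removed completely. Each change has zero integral, $L^1$ norm at most $2|p|$ and support of diameter $O(\eta)$. It therefore changes $M$ by $O(\eta|p|)$.

Now use two actions to overwrite the result with $\alpha(1-\theta)^{-1}\psi(\cdot-t'')$. The change is a multiple of a translate of $z$, so this step is exact. The whole cycle has multiplied the amplitude by $(1-\theta)^{-1}$.

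Choose $R=O(\log(1/\eta))$ with $(1-\theta)^R\le\eta$. Start with $\alpha=(1-\theta)^Rp/w$ and $t'=t-R(n+2)w$. This seed takes two rough steps, each changing $M$ by $O(\eta|p|)$. After $R$ cycles we have $g$.

*From $j$ to $j+1$.* Write $p(s)=p(0)+sq(s)$ and put $r=q/\eta$, so that $\deg r<j$. Build four cells of scale $\eta^2$:

| Center | $t-\eta$ | $t$ | $t+\eta$ | $t+2\eta$ |
|---|---|---|---|---|
| Polynomial | $-r$ | $p(0)-r$ | $-3r$ | $-2r$ |

Build them from right to left, so that by property 4 none disturbs an earlier one. Their polynomials have size $O(|p|/\eta)$, so all their errors are $O(\eta|p|)$.

In one more rough step, sweep to $t-\eta$ and write zero on $[t+\eta,t+2\eta)$. This erases the left part of the first cell, the right part of the third and the left part of the fourth. Up to $O(\eta|p|)$, the erased moments sum to

$$-r(D)\big[\phi(t-\eta)-3\phi(t+\eta)+2\phi(t+2\eta)\big].$$

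The bracket is $O(\eta^2)$, so the sum is $O(\eta|p|)$. This proves property 2 and the second part of (10).

To the left of $t$ there remain the right part of the first cell and the left part of the second. Since $\phi'=-D\phi$, their moments sum to

$$r(D)\big[\phi(t-\eta)-\phi(t)\big]+p(0)\phi(t)+O(\eta|p|)=p(D)\phi(t)+O(\eta|p|).$$

All values are $O((\eta^2)^{1-2^j}|p|/\eta)=O(\eta^{1-2^{j+1}}|p|)$. Linearity, the support bound, and properties 1 and 4 follow from those of the four cells. ∎

A *battery for $y\in\mathbb R^n$* is a plan with zero moments, together with a *cut* time such that the part to the right of the cut has moments $y$. Put $d=2^{n+1}$.

**Lemma 3.** There is $h_0>0$ with the following property. Let $0<h,\delta\le h_0$, let $I\subset[0,1]$ be an interval of length $h$, and let $|y|\le h^d$. Then a battery for $y$ can be built from zero, by steps of at most $k$ actions inside $I$, with $|M|\le\delta$ after every step. With $L=\log(1/\delta)$, the number of steps is at most $L^C$ if $k=3$ and $L^{C\log L}$ if $k=2$.

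*Proof:* Suppose first that $h\le\delta$. Divide $I$ into $2n$ equal intervals. The moment vectors of $n$ consecutive indicators form a Vandermonde matrix with nodes $e^{-\mu_jh/(2n)}$, with its rows multiplied by factors of order $h$. The nodes are at least $ch$ apart, so the inverse matrix is $O(h^{-n})$. Values of size $O(h^{d-n})$, hence at most $1$, therefore give the left half of $I$ moments $-y$ and the right half moments $y$. Writing them takes $2n$ steps, throughout which $|M|\le h\le\delta$.

Now let $h>\delta$. Apply Lemma 2 with $j=n$, $\eta=h^2$ and $t$ the midpoint of the right half of $I$. The moments of the right part of the cell are linear in $p$ and equal $-p(D)\phi(t)+O(h^2|p|)$. Because the $\mu_j$ are distinct, the map $p\mapsto p(D)\phi(t)$ is invertible, uniformly for $t\in[0,1]$. We can thus make those moments exactly $y$ with $|p|=O(h^d)$.

For small $h_0$, all actions and sweep points lie in the right half of $I$. All values are $O(h^2)$, hence admissible. Each rough step changes $M$ by a vector $y'$ with $|y'|=O(h^{d+2})$, so

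$$|y'|\le(h')^d,\qquad h'=h^{1+1/d}.$$

In the left half of $I$, reserve one interval of length $h'$ for each rough step, in order from left to right. They fit because $h'\log(1/h)=o(h)$.

Just before a rough step, build a battery for its vector $y'$ in its interval, recursively. Then replace the sweep to $s$ by the action that writes zero from the cut of that battery to $s$. On the right half of $I$ this acts as the sweep. On the left half it erases only the right part of the newest battery. The modified step has at most $k$ actions and changes $M$ by $y'-y'=0$.

Thus $M=0$ except while a smaller battery is being built, and then $|M|\le\delta$. The final plan, cut at $t$, is a battery for $y$.

Each level of recursion multiplies $\log(1/h)$ by $1+1/d$, so there are $O(\log L)$ levels. Each level multiplies the number of steps by $O(1)$ if $k=3$ and by $O(L)$ if $k=2$. ∎

To prove the theorem, take $\xi$, $v$ and $\delta$ from Proposition 2. Subdividing pieces if necessary, write $v=v_1+\dots+v_n$, where the $v_j$ are constant on disjoint intervals. Let $h=\min(h_0,\sigma/n)$, and fix an integer $R$, independent of $T$ and $\xi$, such that

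$$y_j=\big(M(v_j)+\xi/n\big)/R\quad\text{satisfies}\quad|y_j|\le h^d .$$

Repeat the following round $R$ times.

1. For $j=1,\dots,n$, build a battery for $y_j$ in the $j$th interval of length $h$ in $[\sigma,2\sigma]$. Then, in one step of two actions, add $v_j/R$ to the plan and erase the right part of this battery. That step changes $M$ by exactly $-\xi/(nR)$.
2. Erase $[\sigma,2\sigma)$ by one action. Its contents have moments $-\sum_jy_j=0$.

The final plan is $v$, and $\xi+M(u)$ stays within $\delta$ of $[0,\xi]$. Since $L=O(T)$, Lemma 3 and Proposition 2(c) give both bounds. ∎

### F. Proof of Theorem 4

Consider a run as in Proposition 1, and let $\epsilon$ be as in Appendix C. If $2k\le n$, then $(*)$ gives $c\le C\epsilon^{b^N}$. Hence $b^N\log(1/\epsilon)\le C$, and $N\ge c\log T$.

Now let $4k\le n$. We may assume $N\le T$. Call $\|u_i-u_{i-1}\|$ the *size* of step $i$. Take $b$ from Lemma 1 with $q=n-1$ and $\bar v=2$. For a small constant $c_0$, put

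$$B=2/b,\qquad s_0=c_0/N,\qquad s_{r+1}=s_r^{B+1}.$$

Let $N_r$ count the steps $i<N$ of size at least $s_r$. Since $\|u_{N-1}\|\ge c$, we have $N_0\ge1$. We claim that

$$N_{r+1}\ge\Big(1+\frac1{2k}\Big)N_r\qquad\text{whenever }s_{r+1}\ge\epsilon. \tag{11}$$

Define plans $g_i$, with $g_{-1}=0$, by performing only the actions of the steps of size at least $s_{r+1}$. Applying the same actions to two plans cannot increase their distance, and skipping a step increases it by at most the size of that step. Hence

$$\|u_i-g_i\|\le Ns_{r+1}\le s_r^B.$$

Suppose step $i$ has size at least $s_r$, and put $\Delta=g_i-g_{i-1}$. Then $\|\Delta\|\ge s_r/2$, and $|M_j(\Delta)|\le4s_r^B$ for $j<n$. If $\Delta$ had at most $n-2$ sign changes, Lemma 1 would give $s_r/2\le Cs_r^2$, which is false for small $c_0$. So $\Delta$ has at least $n-1$ sign changes, and therefore at least $n+1$ jumps.

At most $2k$ of these jumps are at endpoints of the actions. Each of the others lies inside an overwritten interval, at a point where $g_i$ is locally constant. It is thus a jump of $g_{i-1}$ that the step destroys. The step destroys at least $n+1-2k\ge2k+1$ jumps and creates at most $2k$.

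The number of jumps of $g_i$ starts at zero and is never negative. It falls by at least one at $N_r$ steps and rises by at most $2k$ at the other $N_{r+1}-N_r$ performed steps. Hence $N_r\le2k(N_{r+1}-N_r)$, which is (11).

Finally, $\log(1/s_r)\le(B+1)^r\log(T/c_0)$, while $\log(1/\epsilon)\ge cT$. So (11) can be applied $\lfloor c\log T\rfloor$ times, which yields $N\ge T^c$. ∎
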